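# Sharp Rank Bounds for Orthogonal Complement Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization from $s$ observed entries always has a solution of rank below $\sqrt{2s}$, and factorized solvers rest on this Barvinok–Pataki bound. To use incomplete side information, the orthogonal complement matrix completion (OCMC) model of Chang, Zhang and Zhang adds a second nuclear norm. This paper asks how low the rank of its solutions is. We show that a single correct feature can force every solution to have rank $s$, and that rank $s$ always suffices. We then bound the worst relative increase of the objective when the rank is limited to $k$, for $4\sqrt s\le k\le s/4$. With $d$ features, the increase has order $s^2/k^4$ if $d\ge k$, and is $\exp(-\Theta(\sqrt{k/d}))$ if $d\le k/\log^2k$. When one more projection is penalized, it can stay above a constant up to rank $\Omega(s)$. The analysis also gives a solver for OCMC that never forms a dense matrix.

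## 1. Introduction

The nuclear norm is the standard convex surrogate for rank in matrix completion. One reason is that it admits low-rank solutions whether or not recovery succeeds: for any $s$ observed entries, some minimizer has rank $k$ with $k(k+1)/2\le s$ (Barvinok, 1995; Pataki, 1998). The problem can therefore be solved over two thin factors (Burer & Monteiro, 2003).

Many models with side information inherit this property. Inductive and weighted completion (Xu et al., 2013; Eftekhari et al., 2018) use one nuclear norm after a change of variables. The models of Chiang et al. (2015) and Ledent et al. (2021) use a few nuclear norms of independent variables.

OCMC (Chang et al., 2025) is different. It splits a matrix into four projections determined by the available features, and penalizes both the whole matrix and the projection that avoids all features. The two penalties overlap, and the usual semidefinite formulation needs one extra equation for each entry of that projection. The Barvinok–Pataki bound then says nothing useful. Both penalties are meant to promote low rank, so it is natural to ask whether their sum does. Related work is described in Appendix A.

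**Main contributions.**

- The worst-case rank needed to solve OCMC is exactly $s$. It is attained by a rank-one target whose column space is given as the only feature.
- We bound the cost of rank $k$ from above and below. The cost is polynomial with many features and root-exponential with few. In the worst case, a factor $1+\epsilon$ requires rank $\Theta(\min\{s,\sqrt s\,\epsilon^{-1/4}\})$.
- OCMC has an exact factorized form, and a conditional gradient algorithm whose matrix–vector products cost $O(s+(m+n)d)$.
- The polynomial bound depends on the decision to penalize only one of the four projections. It can fail for two.

**Notations:** We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the nuclear, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm. The weight $\lambda>0$ is fixed. Positive constants $c,C$ may change from line to line and depend only on the penalty weights.

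## 2. Factorized Model with Incomplete Side Information

### 2.1. From One to Two Nuclear Norms

Let $R\in\mathbb R^{m\times n}$ be observed on $\Omega$, and let $\mathrm P_\Omega$ set all other entries to zero. The features are the orthonormal columns of $A$ and $B$, either of which may be empty. Put $P=I-AA^T$ and $Q=I-BB^T$. The OCMC problem is

$$\min_X\ f(X):=\|X\|_*+\lambda\|PXQ\|_*\quad\text{s.t. } \mathrm P_\Omega(X)=\mathrm P_\Omega(R).\tag{1}$$

Let $\mathrm{OPT}$ be its value, and $\mathrm{OPT}_k$ its value under the additional constraint $\operatorname{rank}X\le k$. We study

$$\Delta(k,s,d)=\sup\ \frac{\mathrm{OPT}_k}{\mathrm{OPT}}-1 .$$

The supremum is over instances of any size with $|\Omega|\le s$, $\operatorname{rank}A+\operatorname{rank}B\le d$ and $\mathrm P_\Omega(R)\ne0$. Without features, $\Delta(k,s,0)=0$ for $k\ge\sqrt{2s}$.

The matrices $X$ and $PXQ$ generally have different singular vectors. Nevertheless, one decomposition attains both nuclear norms.

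**Lemma 2.1.** *Every $X$ of rank $k$ can be written as $\sum_{i=1}^ku_iv_i^T$ with $|u_i|=|v_i|$ and $f(X)=\sum_if(u_iv_i^T)$.*

Without the bound on the number of terms, this is dual to a known fact about bilinear forms (Appendix A). Our lower bounds need exactly $k$ terms. The lemma also shows that $\mathrm{OPT}_k$ is the value of the factorized problem

$$\min_{u_i,v_i}\ \sum_{i=1}^k\big(|u_i||v_i|+\lambda|Pu_i||Qv_i|\big)\quad\text{s.t. }\mathrm P_\Omega\Big(\sum_iu_iv_i^T\Big)=\mathrm P_\Omega(R).$$

### 2.2. Weighted Nuclear Norms

For $t>0$ define

$$E_t=(I+\lambda tP)^{1/2},\qquad F_t=(I+\lambda t^{-1}Q)^{1/2},\qquad w_t(X)=\|E_tXF_t\|_* .$$

Up to scale, these are weighted nuclear norms of the kind used by Eftekhari et al. (2018).

**Lemma 2.2.** *For every $t>0$, $f\le w_t$. For $J\ge1$ let $t_j=\tan^2\frac{(2j-1)\pi}{4J}$, $1\le j\le J$. Then every $X$ of rank one satisfies*
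$$\min_jw_{t_j}(X)\le(1+20\lambda/J^2)f(X).$$

**Discussion about $t$:** Together, the lemmas say that OCMC is a weighted nuclear norm in which every rank-one component chooses its own weight. Components with the same weight can be merged as in the Barvinok–Pataki argument. Components with different weights in general cannot, and this is the source of high rank.

## 3. Rank Analysis

### 3.1. Rank Reduction

We use the following form of the argument of Barvinok and Pataki. It is proved in Appendix B, along with the lemmas above.

**Lemma 3.1.** *Let $|\Omega|\le s$ and $X=Z_1+\dots+Z_J$. Let each $c_j$ be one of the following: $w_t(Z_j)$ for some $t$; $(1+\lambda)\|Z_j\|_*$; or, if $Z_j$ has rank one, $f(Z_j)$. Then there is $X'$ with*
$$\mathrm P_\Omega(X')=\mathrm P_\Omega(X),\qquad f(X')\le\sum_jc_j,\qquad\operatorname{rank}X'\le\min\{s,\sqrt{2Js}\}.$$

### 3.2. Main Results

With few features, $f$ acts as a plain nuclear norm on all but a low-rank part of any matrix. The rank of that part depends on neither the dimensions nor the condition number.

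**Lemma 3.2.** *Let $d\ge1$ and $\operatorname{rank}A+\operatorname{rank}B\le d$. For every $X$ and integer $L\ge1$ there is $Z$ with $\operatorname{rank}(X-Z)\le38dL^2$ and*
$$f(X-Z)+(1+\lambda)\|Z\|_*\le(1+Ce^{-L})f(X).$$

In the other direction, a shift operator produces solutions that need many different weights.

**Lemma 3.3.** *Let $M\ge2$ and $D,\rho\ge1$ be integers, and $N=MD\rho$. Put $N_0=N$ if $D=1$, and $N_0=(M-1)D\rho$ otherwise. There is an $N\times N$ instance with $|\Omega|=N\rho$, with $\operatorname{col}(A)=\operatorname{col}(R)$ of dimension $D\rho$, and with $B$ empty, such that for all $k<N_0$,*
$$\frac{\mathrm{OPT}_k}{\mathrm{OPT}}-1\ \ge\ \frac{e^{-C\sqrt M}}{D^2}\Big(\frac{N_0-k}{N}\Big)^2 .$$

These lemmas are proved in Appendices C and D. Combining them with the earlier ones gives the main theorem (Appendix E).

**Theorem 3.4.** *Let $k,s,d\ge1$.*

*(a) $\Delta(k,s,d)=0$ if and only if $k\ge s$.*

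*(b) If $4\sqrt s\le k\le s/4$, then*
$$c\,\frac{s^2}{k^4}\,e^{-C\sqrt{k/d}}\ \le\ \Delta(k,s,d)\ \le\ \min\Big\{320\lambda\frac{s^2}{k^4},\ Ce^{-c\sqrt{k/d}}\Big\}.$$
*The upper bound holds for all $k\ge4\sqrt s$.*

**Corollary 3.5.** *In the range of Theorem 3.4(b),*
$$\begin{aligned}c\,s^2/k^4&\le\Delta\le C\,s^2/k^4&&\text{if } d\ge k,\\ c\,e^{-C\sqrt{k/d}}&\le\Delta\le Ce^{-c\sqrt{k/d}}&&\text{if } d\le k/\log^2k .\end{aligned}$$
*For $0<\epsilon\le1$, the least $k$ that guarantees $\mathrm{OPT}_k\le(1+\epsilon)\mathrm{OPT}$ for any number of features is $\Theta(\min\{s,\sqrt s\,\epsilon^{-1/4}\})$.*

The case $D=\rho=1$ of Lemma 3.3 is worth stating separately. The target has rank one, its column space is known, and its $s$ diagonal entries are observed. Yet every completion within a factor $1+e^{-C\sqrt s}$ of the optimum has rank $s$. Plain nuclear norm minimization has a rank-one solution on the same data.

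The upper bounds leave the observed entries unchanged. They therefore also apply when the constraint in (1) is replaced by any loss on $\Omega$.

## 4. Conditional Gradient Algorithm

The linearized ADMM of Chang et al. thresholds the singular values of dense $m\times n$ matrices at every step. Lemmas 2.1 and 2.2 allow the conditional gradient method (Jaggi & Sulovský, 2010) to be used instead. Consider the noisy problem

$$\min_X\ \mathcal L(X)=\tfrac12\|\mathrm P_\Omega(X-R)\|_F^2\quad\text{s.t. }f(X)\le\tau .\tag{2}$$

**Algorithm 1** Conditional gradient for OCMC

1. Set $X=0$ and $J=\lceil\sqrt{40\lambda/\epsilon}\,\rceil$.
2. For $i=0,\dots,\lceil8/\epsilon\rceil-1$:
   - Set $G=\mathrm P_\Omega(R-X)$.
   - For each $j\le J$, use the Lanczos method to find unit vectors $x_j,y_j$ that maximize $x_j^TE_{t_j}^{-1}GF_{t_j}^{-1}y_j$ up to a factor $1-\epsilon/2$.
   - For the best $j$, set $Z=E_{t_j}^{-1}x_jy_j^TF_{t_j}^{-1}$ and $X\leftarrow X+\frac2{i+2}(\tau Z-X)$.
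3. Return $X$ as a list of rank-one factors.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$ and $\beta=\tau+\|\mathrm P_\Omega(R)\|_F$, and suppose there are at most $d$ features, $d\ge1$. With probability at least $1-\delta$, Algorithm 1 returns a feasible point of (2), of rank at most $\lceil8/\epsilon\rceil$, whose loss is within $2\epsilon\tau\beta$ of the optimum. Up to logarithmic factors it uses $O(\sqrt{1+\lambda}\,\epsilon^{-2})$ matrix–vector products, each costing $O(s+(m+n)d)$ arithmetic operations.*

The proof is in Appendix F.

## 5. Discussion

Chang et al. observe that all four projections of the target have low rank, but penalize only one. The next result, proved in Appendix G, gives a new reason for that choice. For $\mu>0$ let
$$f_3(X)=f(X)+\mu\|AA^TXBB^T\|_* .$$

**Theorem 5.1.** *For infinitely many $s$ there is an instance with $s$ observed entries in which every feasible $X$ of rank at most $cs$ has $f_3(X)$ at least $1+c$ times the minimum.*

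The rank needed for a factor $1+\epsilon$, with $\epsilon$ below a constant, thus depends on the number of overlapping penalties.

| Objective | Worst-case rank needed |
|---|---|
| One nuclear norm | $\Theta(\sqrt s)$ |
| OCMC | $\Theta(\min\{s,\sqrt s\,\epsilon^{-1/4}\})$ |
| $f_3$ | $\Omega(s)$ |

Two limitations remain. For $k/\log^2k<d<k$, the bounds of Theorem 3.4 agree only up to constants in $\log(1/\Delta)$. Also, the lower bounds use block-diagonal observation patterns and do not describe random sampling.

## 6. Conclusion

The second penalty in OCMC raises the worst-case rank needed for an exact solution from about $\sqrt{2s}$ to $s$. Low rank is restored at a cost that is polynomially small in general and root-exponentially small with few features. Whether the product lower bound in Theorem 3.4 is tight for all $d$ remains open.

## A. Related Work

**Matrix Completion with Side Information:** Recent work treats inexact features (Yang & Ma, 2026), flexible use of side information (Agarwal et al., 2026) and group structure (Golubovic et al., 2026). We know of no earlier analysis of the rank of OCMC solutions.

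**Rank Reduction:** Lemma 3.1 is the argument of Barvinok (1995) and Pataki (1998). Approximate versions such as that of So et al. (2008) relax the constraints. Here the observed entries are matched exactly and only the objective is relaxed.

**Bilinear Forms:** A bilinear form bounded by a sum of two products of Hilbertian seminorms splits into two forms, each bounded by one product. This fact comes from work on the operator space Grothendieck inequality (Pisier & Shlyakhtenko, 2002; Haagerup & Musat, 2008), and it fails for three products (ElMursi, 2012). By duality it gives Lemma 2.1 with an unspecified number of terms. The matrix $H$ in our proof is Krein's minimal positive extension.

**Approximation Theory:** The rate $e^{-\Theta(\sqrt k)}$ is that of Newman (1964) for rational approximation of $|x|$, and the nodes in Appendix D are modeled on his. Appendix C uses quadrature as in Stenger (1993), and the exactness of rational Krylov spaces for low-rank updates (Beckermann et al., 2021). Bravyi and Gosset (2017) use rational approximation for a related compression of quantum impurity models.

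## B. Proofs of Lemmas 2.1, 2.2 and 3.1

*Proof of Lemma 2.1.* Use the SVD to write $X=UV^T$ with $k$ columns and $U^TU=V^TV$. For any orthonormal basis $x_i$ of $\mathbb R^k$, the vectors $u_i=Ux_i$ and $v_i=Vx_i$ satisfy
$$X=\sum_iu_iv_i^T,\qquad|u_i|=|v_i|,\qquad\sum_i|u_i||v_i|=\|X\|_*.$$
It remains to choose the basis so that $\sum_i|Pu_i||Qv_i|=\|PXQ\|_*$.

Append zero rows so that $PU$ and $QV$ have the same size. By polar decomposition there is an orthogonal $O$ such that $Y_1=PU$ and $Y_2=OQV$ satisfy $Y_1Y_2^T\succeq0$. The trace of this matrix is $\|PXQ\|_*$. Put
$$W=Y_1+Y_2,\qquad S=WY_1^T,\qquad H=Y_1^TS^+Y_1 .$$
The matrix $S$ is symmetric and $S\succeq Y_1Y_1^T$. Hence $0\preceq H\preceq I$ and $WH=SS^+Y_1=Y_1$.

Choose the $x_i$ to be eigenvectors of $H$, with eigenvalues $h_i\in[0,1]$. Then $Y_1x_i=h_iWx_i$ and $Y_2x_i=(1-h_i)Wx_i$. Therefore
$$\sum_i|Pu_i||Qv_i|=\sum_i\langle Y_1x_i,Y_2x_i\rangle=\|PXQ\|_*.\qquad\square$$

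*Proof of Lemma 2.2.* For unit vectors $u,v$, put $p=|Pu|$ and $q=|Qv|$. Expanding gives
$$w_t(uv^T)^2-f(uv^T)^2=\lambda\big(p\sqrt t-q/\sqrt t\big)^2.\tag{3}$$
So $f\le w_t$ on rank-one matrices. The SVD of $E_tXF_t$ and the triangle inequality extend this to all $X$.

Write $(p,q)=\sigma(\cos^2\psi,\sin^2\psi)$ with $\sigma\le2$ and $\psi\in[0,\pi/2]$. Let $\eta=\pi/(4J)$, and choose $\phi=(2j-1)\eta$ within $\eta$ of $\psi$. Since $\sin2\phi\ge\sin2\eta\ge\eta$, we have $|\sin(\phi+\psi)|\le2\sin2\phi$. Thus
$$|p\tan\phi-q\cot\phi|=\frac{2\sigma|\sin(\phi-\psi)\sin(\phi+\psi)|}{\sin2\phi}\le\frac{2\pi}J .$$
As $f(uv^T)\ge1$, (3) gives $w_{t_j}(uv^T)\le(1+2\pi^2\lambda/J^2)f(uv^T)$. $\square$

*Proof of Lemma 3.1.* In each of the three cases, an SVD gives $Z_j=U_jS_jV_j^T$ with $S_j\succeq0$ and $\operatorname{tr}S_j=c_j$, where
$$f(U_jSV_j^T)\le\operatorname{tr}S\quad\text{for all }S\succeq0 .$$
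Let $r_j=\operatorname{rank}S_j$, and suppose $\sum_jr_j(r_j+1)/2>s$. Then there are symmetric $Y_j$, supported on the ranges of the $S_j$ and not all zero, with $\mathrm P_\Omega(\sum_jU_jY_jV_j^T)=0$. Choose their common sign so that $\sum_j\operatorname{tr}Y_j\le0$. Some $Y_j$ then has a negative eigenvalue.

Replace each $S_j$ by $S_j+\theta Y_j$, with the largest $\theta$ that keeps all of them positive semidefinite. This lowers $\sum_jr_j$, preserves the observed entries, and does not increase the total trace. Repeat until $\sum_jr_j(r_j+1)/2\le s$. Then $\sum_jr_j\le\min\{s,\sqrt{2Js}\}$. $\square$

## C. Proof of Lemma 3.2

**A rational function.** Define
$$r(x)=\frac2{\pi L}\sum_{|j|\le L^2}\frac{e^{j/L}x^2}{x^2+e^{2j/L}} .$$
We claim that
$$\int_{-1}^1|r'(x)-\operatorname{sign}x|\,dx\le Ce^{-L}.\tag{4}$$
For $x>0$, the sum over all integers $j$ has derivative $\frac4{\pi L}\sum_j\chi(j/L-\log x)$, where $\chi(v)=e^{3v}/(1+e^{2v})^2$. The function $\chi$ has integral $\pi/4$. It is analytic and decays exponentially in the strip $|\operatorname{Im}v|\le\pi/4$, so its Fourier transform at frequency $2\pi Lj$ is $O(e^{-\pi^2L|j|/2})$. By Poisson summation, the derivative is $1+O(e^{-L})$, uniformly in $x$.

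Each omitted term increases on $[0,1]$, by at most $\frac2{\pi L}e^{-|j|/L}$. These amounts sum to $O(e^{-L})$. Since $r$ is even, (4) follows.

**The splitting.** Put $X'=PXQ$ and $\nu=\|X'\|_*$. The difference $X-X'=AA^TX+PXBB^T$ has rank at most $d$. If $\nu=0$, take $Z=0$. Otherwise let $\tau=\nu/d$. At most $d$ singular values of $X'$ exceed $\tau$, and hence at most $2d$ of $X$.

For a matrix $Y$ write $\widehat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Let $H=\widehat X$, $H'=\widehat{X'}$ and $E=H'-H$, so that $\operatorname{rank}E\le2d$. The function $r_\tau(x)=2\tau\,r(x/2\tau)$ is bounded at infinity and has $2L^2+1$ conjugate pairs of simple nonreal poles. Let $\mathcal K\subseteq\mathbb R^m\oplus\mathbb R^n$ be spanned by:

1. the space $\operatorname{col}(A)\oplus\operatorname{col}(B)$;
2. the eigenvectors of $H$ and of $H'$ with eigenvalues outside $[-\tau,\tau]$;
3. the real and imaginary parts of the columns of $(H-z)^{-1}E$, for all poles $z$ of $r_\tau$.

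Then $\dim\mathcal K\le d+6d+4d(2L^2+1)\le19dL^2$.

Take a compact SVD $X=U\Sigma V^T$. Let $\Pi$ be the orthogonal projection onto the span of all $\Sigma^{1/2}U^Tx$ and $\Sigma^{1/2}V^Ty$ with $(x,y)\in\mathcal K$. Set
$$S=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2},\qquad Z=USV^T .$$
Then $\operatorname{rank}(X-Z)\le38dL^2$, and $\widehat Z$ vanishes on $\mathcal K$. Since $0\preceq S\preceq\Sigma$,
$$\|X-Z\|_*+\|Z\|_*=\|X\|_*.\tag{5}$$
By item 1, $PZQ=Z$. By item 2, $S$ vanishes on the coordinates with $\Sigma_{ii}>\tau$, so $\|Z\|_2\le\tau$.

**The second norm.** Consider the linear functional
$$\Lambda(\varphi)=\operatorname{tr}\big[\varphi(H')-\varphi(H)-\varphi(H'-\widehat Z)+\varphi(H-\widehat Z)\big].$$
It has three properties.

First, $\Lambda(r_\tau)=0$. Let $z$ be a pole. By item 3, $\widehat Z(H-z)^{-1}E=0$. The resolvent identity
$$(H'-z)^{-1}-(H-z)^{-1}=-(H-z)^{-1}E(H'-z)^{-1}\tag{6}$$
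then gives $\widehat Z(H'-z)^{-1}E=0$. Consequently
$$(H-\widehat Z-z)^{-1}E=(H-z)^{-1}E,\qquad E(H'-\widehat Z-z)^{-1}=E(H'-z)^{-1}.$$
So the right side of (6) is unchanged when $\widehat Z$ is subtracted from both $H$ and $H'$. Partial fractions give the claim.

Second, $\Lambda(\varphi)$ depends only on the values of $\varphi$ on $[-2\tau,2\tau]$. Indeed, $H$ and $H-\widehat Z$ agree on the eigenvectors of $H$ in item 2, and both have norm at most $2\tau$ on the orthogonal complement of those eigenvectors. The same holds for $H'$.

Third, $|\Lambda(\varphi)|\le4d\int|\varphi'|$ for absolutely continuous $\varphi$. This follows by integration by parts, because adding $E$ changes an eigenvalue counting function by at most $2d$.

Apply these facts to $|x|-r_\tau(x)$, extended by constants outside $[-2\tau,2\tau]$. By (4), $|\Lambda(|\cdot|)|\le Cd\tau e^{-L}=C\nu e^{-L}$. By (5),
$$\Lambda(|\cdot|)=2\big(\nu-\|X'-Z\|_*-\|Z\|_*\big).$$
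Hence $\|P(X-Z)Q\|_*+\|Z\|_*\le(1+Ce^{-L})\nu$. Multiply by $\lambda$ and add (5). $\square$

## D. Proof of Lemma 3.3

In this appendix $K$ denotes a quantity $e^{C\sqrt M}$, with $C$ changing from line to line.

**One cell.** Fix $\ell\in\{1,\dots,D\}$. Define nodes $q_j=\tanh\theta_j$ by
$$\theta_1=0,\qquad\theta_j=\frac{j-1+(\ell-1)/D}{\sqrt M}\quad(2\le j\le M).$$
Let $u_j=(1,q_j,q_j^2,\dots)$, and work in the $M$-dimensional Euclidean space spanned by these square-summable sequences. Put $a=u_1$, a unit vector. Let $T$ delete the first term of a sequence. Then
$$Tu_j=q_ju_j,\qquad T^TT=I-aa^T,\qquad\langle a,u_j\rangle=1.\tag{7}$$

The Gram matrix of the $u_j$ has entries $1/(1-q_iq_j)$. Since $\theta_j\le\sqrt M$, its trace is at most $K$, and $1-q_j\ge1/K$. By Cauchy's determinant formula, the $j$th diagonal entry of its inverse is
$$(1-q_j^2)\prod_{i\ne j}\coth^2(\theta_i-\theta_j)\le\exp\Big(4\sqrt M\int_0^\infty\log\coth x\,dx\Big)\le K .$$
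Thus $U=[u_1,\dots,u_M]$ satisfies $\|U\|_2,\|U^{-1}\|_2\le K$.

Let $G=I+\lambda T^T$, with SVD $\sum_ig_i\alpha_i\beta_i^T$. Since $G^T=U\operatorname{diag}(1+\lambda q_j)U^{-1}$, we have $1/K\le g_i\le1+\lambda$. Use the $\alpha_i$ as the coordinate basis for rows and the $\beta_i$ for columns. The entries of an operator $X$ are then $\alpha_i^TX\beta_j$, and $G$ is diagonal.

**The diagonal determines the coefficients.** Let $\Psi_{ij}=\langle\alpha_i,u_j\rangle\langle\beta_i,u_j\rangle$, the $i$th diagonal entry of $u_ju_j^T$. We claim that
$$\Psi\text{ is invertible and }|(\Psi^{-1})_{ji}|\le K.\tag{8}$$
Put $W_{ij}=\langle\alpha_i,u_j\rangle$ and $a_i=\langle\alpha_i,a\rangle$, so that $\|W^{-1}\|_2\le K$. By (7),
$$G^Tu_j=(1+\lambda q_j)u_j,\qquad q_jGu_j=(q_j+\lambda)u_j-\lambda a .$$
Pairing the first identity with $\beta_i$ and the second with $\alpha_i$ gives
$$\Psi_{ij}=\frac{g_iW_{ij}^2}{1+\lambda q_j},\qquad W_{ij}=\frac{\lambda(1+\lambda q_j)\,a_i}{(1+\lambda q_j)(q_j+\lambda)-q_jg_i^2}.$$
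The last denominator lies between $\lambda(1-q_j)^2$ and $(1+\lambda)^2$.

No $a_i$ vanishes, because $W$ is invertible. Changing the signs of pairs $(\alpha_i,\beta_i)$, we may assume $a_i>0$. The entries in a row of $W$ are then positive and within a factor $K$ of each other. Each row has norm at least $1/K$, so $W_{ij}\ge1/K$.

Borchardt's identity states that a Cauchy matrix $Y=[1/(y_j-x_i)]$ satisfies
$$\det(Y\circ Y)=\det Y\cdot\operatorname{per}Y,$$
where $\circ$ is the entrywise product and $\operatorname{per}$ the permanent. The identity is preserved by row and column scaling and by limits. It therefore holds for $W$ and its square submatrices, the column with $q_1=0$ being a limiting case.

Let $W^{(ij)}$ be $W$ without row $i$ and column $j$. Positivity gives $\operatorname{per}W\ge W_{ij}\operatorname{per}W^{(ij)}>0$. By Cramer's rule,
$$\big|((W\circ W)^{-1})_{ji}\big|=\big|(W^{-1})_{ji}\big|\,\frac{\operatorname{per}W^{(ij)}}{\operatorname{per}W}\le\frac{|(W^{-1})_{ji}|}{W_{ij}}\le K .$$
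This proves (8).

**The instance.** Take the direct sum of the $D$ cells and tensor it with $\mathbb R^\rho$. Keep the names $T$ and $G$, and write $u_{\ell j}$ for the vectors of cell $\ell$. Let $A$ have the columns $u_{\ell1}\otimes e_h$ for $\ell\le D$ and $h\le\rho$, and let $B$ be empty. Then $P=T^TT$ and $Q=I$. Let $\Omega$ consist of the $MD$ diagonal blocks of size $\rho\times\rho$. The observed values are those of
$$X^*=\sum_{\ell,j}u_{\ell j}u_{\ell j}^T\otimes I_\rho .$$

In one cell, the diagonal of $\sum_ju_ju_j^T$ is positive and all $a_i$ are nonzero. So it is also the diagonal of a nonzero matrix $ay^T$. The direct sum of these matrices, tensored with $I_\rho$, is a target $R$ with $\operatorname{col}(R)=\operatorname{col}(A)$.

For all vectors $x,y$,
$$f(xy^T)-x^TGy=\big(|x||y|-\langle x,y\rangle\big)+\lambda\big(|Tx||y|-\langle Tx,y\rangle\big)\ge0,\tag{9}$$
with equality when $x=y$ is an eigenvector of $T$. By Lemma 2.1, $\langle G,X\rangle\le f(X)$ for all $X$, with equality at $X^*$. Since $G$ is supported on $\Omega$, every feasible $X$ has
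$$\langle G,X\rangle=f(X^*)=\mathrm{OPT}\le KN .$$

**Near-optimal matrices.** Let $X$ be feasible, with rank at most $k$ and $f(X)=(1+\epsilon)\mathrm{OPT}$. We may assume $\epsilon\le1$. Write $X=\sum_ix_iy_i^T$ with at most $k$ terms, as in Lemma 2.1. Let $\delta_i$ be the value of (9) at $(x_i,y_i)$, so that $\sum_i\delta_i=\epsilon\,\mathrm{OPT}$.

Put $\tau_i=|Tx_i|/|y_i|\in[0,1]$. The first bracket in (9) equals $\frac12|x_i-y_i|^2$, and the second is at least $\frac12|Tx_i-\tau_iy_i|^2$. Hence
$$|x_i-y_i|+|(T-\tau_i)x_i|\le C\sqrt{\delta_i}.$$
Distinct eigenvalues of $T$ are at least $1/(KD)$ apart, and its eigenbasis has condition number at most $K$. Let $z_i$ be the component of $x_i$, in this basis, belonging to the eigenvalue nearest $\tau_i$. Then
$$|x_i-z_i|+|y_i-z_i|\le KD\sqrt{\delta_i},\qquad|z_i|\le K|x_i| .$$
Since $\sum_i|x_i|^2\le2\,\mathrm{OPT}$, Cauchy–Schwarz gives
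$$\Big\|X-\sum_iz_iz_i^T\Big\|_*\le KD\sqrt\epsilon\,N.\tag{10}$$

Write $z_i=\sum_{\ell,j}u_{\ell j}\otimes\gamma_{i\ell j}$ and $\Gamma_{\ell j}=\sum_i\gamma_{i\ell j}\gamma_{i\ell j}^T$. Each $z_i$ uses at most one node in each cell, and $\Omega$ contains no entry between different cells. So the $h$th observed block of $\sum_iz_iz_i^T-X$ in cell $\ell$ is $\sum_j\Psi_{hj}(\Gamma_{\ell j}-I)$, with $\Psi$ the matrix of that cell. The nuclear norms of the diagonal blocks of a matrix sum to at most its nuclear norm. By (8) and (10),
$$\sum_{\ell,j}\|\Gamma_{\ell j}-I\|_*\le KD\sqrt\epsilon\,N .$$

Exactly $N_0/\rho$ pairs $(\ell,j)$ have a node shared with no other pair. Each $z_i$ contributes to at most one of them, so the ranks of their matrices $\Gamma_{\ell j}$ sum to at most $k$. Since $\|\Gamma-I\|_*\ge\rho-\operatorname{rank}\Gamma$, we obtain $N_0-k\le KD\sqrt\epsilon\,N$. $\square$

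## E. Proofs of Theorem 3.4 and Corollary 3.5

**Part (a).** Decompose an optimal $X$ by Lemma 2.1 and apply Lemma 3.1 to its rank-one terms. This gives an optimal matrix of rank at most $s$. For $k<s$, use Lemma 3.3 with $M=s$ and $D=\rho=1$.

**Upper bounds.** Let $X$ be optimal and $J=\lfloor k^2/(2s)\rfloor\ge k^2/(4s)$. Group the terms from Lemma 2.1 by their best grid point in Lemma 2.2. This gives $X=\sum_jZ_j$ with
$$\sum_jw_{t_j}(Z_j)\le(1+20\lambda/J^2)\,\mathrm{OPT}.$$
Lemma 3.1 now gives $\Delta\le320\lambda s^2/k^4$.

Next let $L=\lfloor\sqrt{k/(76d)}\rfloor$. If $L=0$, the bound just proved gives $\Delta\le C$, which suffices. Otherwise take $Z$ from Lemma 3.2. Lemma 3.1 replaces it by a matrix $Z'$ with the same observed entries, rank at most $\sqrt{2s}\le k/2$, and $f(Z')\le(1+\lambda)\|Z\|_*$. Then $X-Z+Z'$ is feasible, has rank at most $k$, and has objective at most $(1+Ce^{-L})\mathrm{OPT}$.

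**Lower bound.** Put
$$d_0=\min\{d,k\},\quad\rho=\min\Big\{d_0,\Big\lfloor\frac s{4k}\Big\rfloor\Big\},\quad D=\Big\lfloor\frac{d_0}\rho\Big\rfloor,\quad M=1+\Big\lceil\frac{2k}{D\rho}\Big\rceil .$$
Then $d_0/2\le D\rho\le d_0$ and $2k\le N_0\le N\le4k$. So the instance of Lemma 3.3 has at most $d$ features and $N\rho\le s$ observations. Moreover $M\le6+4k/d$. Finally, either $D=1$ or $\rho\ge s/(8k)$, and in both cases $D\le8k^2/s$. Lemma 3.3 gives the stated bound.

**The corollary.** The first estimate is immediate. For the second, $s^2/k^4\ge k^{-2}\ge e^{-2\sqrt{k/d}}$ when $d\le k/\log^2k$.

In the last statement, sufficiency follows from the upper bounds. For necessity, apply the first estimate with $k=\lfloor c\min\{s,\sqrt s\,\epsilon^{-1/4}\}\rfloor$. If this $k$ is below $4\sqrt s$, use instead a fully observed identity matrix of order $\lfloor\sqrt s\rfloor$. $\square$

## F. The Details of Algorithm 1

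Let $f^\circ$ be the dual norm of $f$. Lemmas 2.1 and 2.2 give
$$f^\circ(G)\le(1+\epsilon/2)\max_j\|E_{t_j}^{-1}GF_{t_j}^{-1}\|_2 .$$
So the selected $Z$ has $f(Z)\le1$ and $\langle G,Z\rangle\ge(1-\epsilon)f^\circ(G)$. All iterates are feasible, and $f^\circ(G)\le\|G\|_F\le\beta$.

Let $h_i$ be the excess loss at step $i$, minus $\epsilon\tau\beta$, and put $\gamma=2/(i+2)$. Convexity and $\|\tau Z-X\|_F\le2\tau$ give
$$h_{i+1}\le(1-\gamma)h_i+2\gamma^2\tau^2 .$$
Multiplying by $(i+1)(i+2)$ and summing yields $h_i\le8\tau^2/(i+1)$ for $i\ge1$. This proves the accuracy claim.

For a positive semidefinite matrix of order $n$, the Lanczos method with a random start finds a Rayleigh quotient within a factor $1-\epsilon$ of the largest eigenvalue in $O(\epsilon^{-1/2}\log(n/\delta'))$ steps, with probability $1-\delta'$ (Kuczyński & Woźniakowski, 1992). Apply this to the Gram matrix of $E_{t_j}^{-1}GF_{t_j}^{-1}$, and take a union bound over the $J\lceil8/\epsilon\rceil$ calls.

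Finally, $G$ has at most $s$ nonzero entries, and $E_t^{-1}=AA^T+(1+\lambda t)^{-1/2}(I-AA^T)$, with a similar formula for $F_t^{-1}$. This gives the cost of each product. Only the factors of $X$ and its entries on $\Omega$ are stored. $\square$

## G. Proof of Theorem 5.1

**An expanding pair.** We first construct, for infinitely many $N$, symmetric $N\times N$ contractions $H_1,H_2$ such that
$$\|[H_1,\Gamma]\|_*+\|[H_2,\Gamma]\|_*\ge c\operatorname{tr}\Gamma\quad\text{if }\Gamma\succeq0,\ \operatorname{rank}\Gamma\le cN.\tag{11}$$
Here $[\cdot,\cdot]$ is the commutator. The construction follows the idea of Lubotzky and Zelmanov (2008).

Fix $h$ generators of $\mathrm{SL}_3(\mathbb Z)$. Kazhdan's property (T) provides $\kappa>0$ such that, in any orthogonal representation without nonzero invariant vectors, each unit vector is moved a distance at least $\kappa$ by some generator.

For a prime $p$, let $O_1,\dots,O_h$ represent the generators on the zero-sum functions on the projective plane over $\mathbb F_p$. This space has dimension $n_0=p^2+p$. The action on the plane is doubly transitive, so only scalar matrices commute with all the $O_j$.

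Let $\Gamma\succeq0$ have order $n_0$ and rank at most $n_0/2$. The traceless part of $\Gamma^{1/2}$ has squared Frobenius norm at least $\frac12\operatorname{tr}\Gamma$. Apply property (T) to conjugation, and then the Powers–Størmer inequality $\|Y^{1/2}-Y'^{1/2}\|_F^2\le\|Y-Y'\|_*$ for $Y,Y'\succeq0$. This gives
$$\max_j\|[O_j,\Gamma]\|_*\ge\tfrac12\kappa^2\operatorname{tr}\Gamma.\tag{12}$$

Put $N=(h+2)n_0$. Let $(h+2)H_1=\operatorname{diag}(1,\dots,h+2)\otimes I$. Let $(h+2)H_2$ be the symmetric block matrix with block $(1,j)$ equal to $I$ for $j\ge2$, block $(2,j+2)$ equal to $O_j$, and all other blocks on or above the diagonal zero.

Let $e$ be the left side of (11). The commutator with $H_1$ bounds the nuclear norm of each off-diagonal block of $\Gamma$ by $Ce$. The commutator with $H_2$ then gives
$$\|\Gamma_{11}-\Gamma_{jj}\|_*\le Ce,\qquad\|[O_j,\Gamma_{11}]\|_*\le Ce .$$
Applying (12) to $\Gamma_{11}$ gives $\operatorname{tr}\Gamma\le Ce$, which is (11).

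**A stability estimate.** Let $U_0,V_0$ have orthonormal columns, and put $\eta=\|X\|_*-\langle U_0V_0^T,X\rangle$. Then some $\Gamma\succeq0$ with $\operatorname{rank}\Gamma\le\operatorname{rank}X$ satisfies
$$\|X-U_0\Gamma V_0^T\|_*\le\sqrt{8\eta\|X\|_*}.\tag{13}$$
To see this, take an SVD $X=\sum_i\sigma_ix_iy_i^T$, and put $z_i=V_0^Ty_i$ and $\delta_i=1-x_i^TU_0z_i$. Both $|x_i-U_0z_i|^2$ and $|y_i-V_0z_i|^2$ are at most $2\delta_i$, and $\sum_i\sigma_i\delta_i=\eta$. Take $\Gamma=\sum_i\sigma_iz_iz_i^T$ and apply Cauchy–Schwarz.

**The instance.** On $\mathbb R^N\oplus\mathbb R^N$, let $A$ and $B$ both span the second summand. Put
$$S_1=\tfrac12I+\tfrac14H_1,\quad S_2=3I+H_2,\quad Y_1=(I-S_1^2)^{-1/2},\quad Y_2=(S_2^2-I)^{-1/2},$$
$$U=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad V=\begin{pmatrix}Y_1S_1\\Y_2S_2\end{pmatrix},\qquad X^*=UV^T .$$
Then $U^TU=V^TV=:\Sigma$, and the spectra of $Y_1,Y_2,\Sigma$ lie in $[c,C]$. The two diagonal blocks $Y_iS_iY_i$ of $X^*$ are positive definite. Let
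$$U_0=U\Sigma^{-1/2},\qquad V_0=V\Sigma^{-1/2},\qquad G=U_0V_0^T+\operatorname{diag}(\lambda I,\mu I).$$
Term by term, $\langle G,X\rangle\le f_3(X)$, with equality at $X^*$.

As in Appendix D, use singular bases of $G$ as coordinates and observe the $s=2N$ diagonal entries of $X^*$. Any invertible completion is a target whose column and row spaces contain the features. Since $\langle G,X\rangle$ is constant on the feasible set, $X^*$ is optimal.

Let $X$ be feasible with rank at most $cN$ and $f_3(X)=(1+\epsilon)f_3(X^*)$, where $\epsilon\le1$. Then $cN\le\|X\|_*\le CN$, and each of the three terms of $f_3(X)-\langle G,X\rangle$ is at most $C\epsilon N$. We apply (13) to each term, in the original coordinates.

The first term shows that $X$ is within $C\sqrt\epsilon N$, in nuclear norm, of some $U\Gamma V^T$ with $\Gamma\succeq0$ and $\operatorname{rank}\Gamma\le\operatorname{rank}X$. The other two show that the diagonal blocks of $X$ are within $C\sqrt\epsilon N$ of symmetric matrices.

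The diagonal blocks of $U\Gamma V^T$ are $Y_i\Gamma S_iY_i$. Hence $\|[H_i,\Gamma]\|_*\le C\sqrt\epsilon N$ for $i=1,2$, and (11) gives $\operatorname{tr}\Gamma\le C\sqrt\epsilon N$. Therefore $cN\le\|X\|_*\le C\sqrt\epsilon N$, and $\epsilon\ge c$. $\square$
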